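# Exact Optimal Costs in Noise-Free Distributed Linear-Quadratic Control: Covered Networks and Graph Neural Networks with Generic Actuation

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed linear-quadratic problem asks for the best memoryless, time-invariant, local feedback for a noise-free linear network with a random initial state. It is regarded as intractable, and graph neural networks (GNNs) have been proposed as a way of searching for nonlinear solutions. We determine the optimal cost in two settings.

First, let the initial state be Gaussian and the network be stabilizable and *covered*. This condition holds for dense input matrices, and for nearest-neighbor dynamics on a connected graph once the sensing radius exceeds twice the largest distance to an actuator. The infimum of the infinite-horizon cost over all nonlinear distributed controllers is then the value of a finite least-squares problem. It is approached by controllers that are globally exponentially stable and input-state stable.

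Second, let the nodes be identical and the network input matrix be generic within a matrix algebra that contains the network system matrix. On every finite horizon, the optimal cost of GNNs with biases and unrestricted width equals the centralized cost plus the smallest error in imitating the *first* centralized action. This cost can be smaller than that of every static linear distributed controller by an arbitrarily large factor. Both constructions signal through the plant and require high precision.

## 1 Introduction

The linear-quadratic regulator is one of the few optimal control problems whose solution is completely known [2]. Its optimal cost is given by a Riccati equation, and provides a benchmark for any other design.

In a network system, each component sees only part of the state. The optimal controller may then be nonlinear [3], and in general no comparable benchmark is available. Convex formulations exist for static teams [4], for partially nested information [5], and for controllers that store and forward measurements fast enough [6–9]. Except in static problems, they rely on memory and communication that a memoryless local feedback does not have.

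Work on memoryless feedback has therefore concentrated on linear gains. Convex relaxations bound their cost [10], although deciding whether a stabilizing static output feedback gain exists is NP-hard [11, 12]. For locally coupled networks, under regularity and growth conditions, truncating the centralized solution loses an amount that decays exponentially with the radius [13, 14]. These results bound the distributed optimum but do not determine it.

Gama and Sojoudi [1] posed the problem over all memoryless nonlinear distributed maps, and proposed GNNs as a tractable parametrization. Their trained GNNs improve on linear graph filters by about one percent, and remain about eleven percent above the centralized cost. Later work studies dynamic graph filters [15], and separates neural from linear controllers under input constraints [16]. Three questions remain. What is the optimal distributed cost? What is the optimal GNN cost? How much can nonlinearity gain?

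The contributions of this paper are:

**(C1)** For stabilizable covered networks (Definition 1) with a Gaussian initial state, the optimal infinite-horizon cost is the value of an explicit least-squares problem. Giving the nodes memory and a clock does not lower it.

**(C2)** On these networks the optimum is approached by discontinuous controllers that are globally exponentially stable and input-state stable. The open-loop system may be unstable.

**(C3)** For the network model of [1] with a separating input matrix (Definition 2), the optimal finite-horizon cost of GNNs with biases and unrestricted width is the centralized cost plus a one-step imitation error. The random systems simulated in [1] satisfy this condition almost surely.

**(C4)** On some open-loop stable networks of that type, every static linear controller of a given radius costs at least $T/3$ times as much as a GNN over the horizon $T$.

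The proofs use the fine digits of the state as memory and as a communication channel. Bismut [17] and Sandell and Athans [18] observed that agents who see each other's actions can hide their measurements in them at negligible cost. Signaling through the plant is also studied in [19, 20]. We cancel known interference modulo a lattice, as in [21] and its multiple-sender version [22], and we recover a multiset from a sum, as in the theory of GNN expressiveness [23].

Several difficulties are specific to the present problem. Actions are observed only in mixtures with other actions and with unknown states. One input must serve many receivers, each with different interference. The nodes have no memory, no clock and no common scale. In (C3) they do not even know their own identity.

Section 2 formulates the problem and Section 3 describes the GNNs. Section 4 states the optimal costs, Section 5 gives two examples, and Section 6 concludes. All proofs are in the appendices.

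## 2 The Linear-Quadratic Problem

Consider an undirected graph with $N$ nodes and a support matrix $S$, such as its adjacency matrix. Node $i$ has state $x_i$, and $x\in\mathbb R^n$ stacks these states. The nodes in a set $\mathcal D$ are actuated, and

$$x(t+1)=Ax(t)+\sum_{j\in\mathcal D}B_ju_j(t)=Ax(t)+Bu(t).\tag{1}$$

Node $i\in\mathcal D$ measures $y_i=C_ix$. Two choices are of particular interest.

- The *$K$-hop measurement* consists of the states within distance $K$ of $i$.
- The *filter measurement of order $K$* consists of the $i$th rows of $X,SX,\dots,S^KX$, where $X$ has rows $x_j^\top$.

A *distributed controller* $\Phi$ is a family of Borel maps $u_i=\Phi_i(y_i)$. It has no memory and does not depend on time. For $T\in\{1,2,\dots,\infty\}$ its cost is

$$J_T(\Phi)=\mathbb E\sum_{t<T}\big(|x(t)|_Q^2+|u(t)|_R^2\big),\tag{2}$$

where $Q,R\succ0$, $|x|_Q^2=x^\top Qx$, and $x(0)$ has a finite second moment. When $T=\infty$, the pair $(A,B)$ is assumed stabilizable.

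The centralized solution is given by $P_T=0$ and

$$H_t=R+B^\top P_{t+1}B,\qquad F_t=-H_t^{-1}B^\top P_{t+1}A,\qquad P_t=Q+A^\top P_{t+1}A-F_t^\top H_tF_t.\tag{3}$$

For $T=\infty$ these matrices are replaced by their stationary values $H,F,P$, and $A+BF$ is stable. Write $J_T^\star=\mathbb E|x(0)|^2_{P_0}$. Completing squares gives, for every input sequence,

$$J_T=J_T^\star+\sum_{t<T}\mathbb E\,|u(t)-F_tx(t)|_{H_t}^2.\tag{4}$$

This includes $T=\infty$, since finiteness of either side forces $x(t)\to0$ almost surely.

The model of [1] will be called a *homogeneous network*. All its nodes are actuated, and

$$A=a\otimes\bar A,\qquad B=b\otimes\bar B,\qquad Q=I\otimes\bar Q,\qquad R=I\otimes\bar R,\tag{5}$$

with $a,b\in\mathbb R^{N\times N}$ and $\bar B\ne0$. A node may have fewer inputs than states.

## 3 Graph Neural Networks

Fix $\sigma\in\{\tanh,\mathrm{ReLU}\}$, a number $L\ge1$ of hidden layers, and filter orders $K_1,\dots,K_L\ge0$. A GNN maps $X_0=X$ to the matrix of inputs $X_LW+\mathbf 1h^\top$, where

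$$X_\ell=\sigma\Big(\sum_{k=0}^{K_\ell}S^kX_{\ell-1}W_{\ell k}+\mathbf 1h_\ell^\top\Big),\qquad \ell=1,\dots,L.\tag{6}$$

Let $\mathsf{GNN}$ be the class of these controllers, with arbitrary widths and parameters. All nodes share the same parameters. The architecture simulated in [1] is the case $L=1$, which is written there without biases.

Let $z_i$ collect the $i$th rows of $S^kX_{L-1}$ for $k\le K_L$. Then $u_i=\chi(z_i)$, where $\chi$ is an ordinary network with one hidden layer. Let $\mathsf{GNN}^+$ be the larger class in which $\chi$ is any Borel map, still shared by all nodes.

The *imitation error* of a controller is

$$\mathcal E_T(\Phi)=\mathbb E\,|\Phi(x(0))-F_0x(0)|^2_{H_0}.\tag{7}$$

It involves only the initial distribution, and no closed-loop trajectory. For $L=1$ it is a convex quadratic functional of $\chi$.

## 4 Optimal Costs of Distributed Controllers

This section first treats controllers that may differ from node to node, and then imposes weight sharing.

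### 4.1 Node-dependent controllers

For $i,j\in\mathcal D$, say that $i$ *hears* $j$ if $C_iB_j\neq0$. Let $\mathcal I_i$ be the set of nodes that $i$ hears.

**Definition 1 (Covered network).** The network is covered if:

1. every actuated node hears itself, and the hearing graph on $\mathcal D$ is strongly connected;
2. the rows of the matrices $C_i$ together span $\mathbb R^n$;
3. for every $i\in\mathcal D$ there are matrices $\hat A_{ij}$ with $C_iA=\sum_{j\in\mathcal I_i}\hat A_{ij}C_j$.

The last condition says that whatever affects the next measurement of node $i$ is known collectively to the nodes that can influence that measurement. No single node has to know it.

**Proposition 1 (Classes of covered networks).** Each of the following networks is covered.

(a) *Dense actuation.* Condition 2 holds and $C_iB_j\ne0$ for all $i,j\in\mathcal D$. The matrix $A$ is arbitrary.

(b) *Nearest-neighbor dynamics.* The graph is connected, and the off-diagonal blocks of $A$ vanish between nonadjacent nodes. Each actuated node acts on its own state, and possibly on others. Every node is within distance $r$ of an actuated node. Measurements are $K$-hop with $K\ge2r+1$.

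(c) *Polynomial dynamics.* The network is homogeneous, $b=I$, and $a$ is a polynomial of degree at most $K$ in $S$. The graph is connected and $S$ is nonzero on every edge. Measurements are filter measurements of order $K\ge1$.

*Proof.* See Appendix B. ∎

Define $\mathcal I_i(0)=\{i\}$ and $\mathcal I_i(t+1)=\bigcup_{j\in\mathcal I_i}\mathcal I_j(t)$. In a covered network these sets increase with $t$. Fix $\tau$ with $1\le\tau\le N$ such that $\mathcal I_i(\tau)=\mathcal D$ for all $i$. Let $\mathcal W_i(t)$ be the span of the rows of $C_l$ for $l\in\mathcal I_i(t)$. For an initial covariance $\Sigma$, set

$$\begin{aligned}J^\sharp=\operatorname{tr}(P\Sigma)+\min_{\Theta_0,\dots,\Theta_{\tau-1}}\ &\sum_{t<\tau}\big\|H^{1/2}(\Theta_t-F\Psi_t)\Sigma^{1/2}\big\|_{\rm F}^2\\ \text{s.t. }\ &\Psi_0=I,\quad\Psi_{t+1}=A\Psi_t+B\Theta_t,\\ &\text{the rows of }\Theta_t\text{ belonging to node }i\text{ lie in }\mathcal W_i(t).\end{aligned}\tag{8}$$

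This is a least-squares problem with at most $\tau nm$ unknowns, where $m$ is the total number of inputs. Programs of this type describe dynamic linear controllers that exchange messages with delay [6–9]. The next result shows that (8) also gives the optimal cost when there is no memory and no message is exchanged.

**Theorem 2 (Optimal distributed cost).** Consider a stabilizable covered network with $x(0)\sim\mathcal N(0,\Sigma)$. Then

$$\inf_{\Phi\text{ distributed}}J_\infty(\Phi)=J^\sharp.\tag{9}$$

The infimum is unchanged if $u_i(t)$ may depend on $t$ and on $y_i(0),\dots,y_i(t)$.

Moreover, for every $\varepsilon>0$ there are a distributed controller and constants $C<\infty$, $\rho<1$ with the following properties. If an arbitrary disturbance $w(t)$ is added to (1), then for every initial state

$$|x(t)|\le C\rho^t|x(0)|+C\sum_{s<t}\rho^{t-1-s}|w(s)|.\tag{10}$$

For the Gaussian initial state, the cost of the disturbed system satisfies

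$$J_\infty^{1/2}\le (J^\sharp)^{1/2}+\varepsilon+C\Big(\mathbb E\sum_t|w(t)|^2\Big)^{1/2}.\tag{11}$$

*Proof.* See Appendix B. ∎

Theorem 2 reduces the computation of an infimum over nonlinear maps to one Riccati equation and one linear system. For example, on a connected nearest-neighbor network with an actuator at every node, it gives the exact optimum for every radius $K\ge1$.

Summing (10) over time gives input-state stability in the sense of [1], whose sufficient condition requires a stable open loop. Inequality (11) shows that near-optimality survives sufficiently small disturbances. The constant $C$ depends on $\varepsilon$ and can be very large.

When the nodes have labels, GNNs approach the same value.

**Corollary 3 (GNNs with node labels).** Under the hypotheses of Theorem 2, suppose that the network is homogeneous and has filter measurements of order $K$. Consider GNNs with $L=1$ and $K_1=K$ that receive the node index as an additional input feature. Over this class,

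$$\lim_{T\to\infty}\inf_\Phi J_T(\Phi)=J^\sharp.$$

*Proof.* See Appendix B. ∎

### 4.2 Weight sharing

Without labels, a node does not know which row or column of $a$ and $b$ is its own. It therefore does not know what interference to cancel or what gain to apply. For generic $b$, this causes no loss after the first step.

Let $\mathfrak A\subseteq\mathbb R^{N\times N}$ be an algebra that contains $I$ and is closed under transposition. Examples are the algebra of all matrices, the polynomials in a symmetric $S$, and the matrices that are diagonal in a fixed orthonormal basis.

**Definition 2 (Separating matrix).** A matrix $b\in\mathfrak A$ is separating if, for all nodes $k,k'$ and all possibly empty node sets $\mathcal J,\mathcal J'$,

$$\sum_{j\in\mathcal J}b_{kj}=\sum_{j\in\mathcal J'}b_{k'j}\quad\Longrightarrow\quad\sum_{j\in\mathcal J}M_{kj}=\sum_{j\in\mathcal J'}M_{k'j}\ \text{ for all }M\in\mathfrak A.\tag{12}$$

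Each choice of $k,k',\mathcal J,\mathcal J'$ defines a linear functional on $\mathfrak A$, and (12) asks that $b$ avoid the kernels of the nonzero ones. Hence every $b\in\mathfrak A$ outside finitely many hyperplanes is separating. The network may still have many symmetries.

**Theorem 4 (Optimal GNN cost).** Consider a homogeneous network with $a,b\in\mathfrak A$ and $b$ separating. Let $x(0)$ have any distribution with a finite second moment. For every support matrix, every depth and choice of filter orders, and every finite $T$,

$$\inf_{\Phi\in\mathsf{GNN}}J_T(\Phi)=J_T^\star+\inf_{\Phi\in\mathsf{GNN}}\mathcal E_T(\Phi).\tag{13}$$

If $(A,B)$ is stabilizable, (13) also holds for $T=\infty$ with $\mathsf{GNN}^+$ on both sides.

*Proof.* See Appendix C. ∎

By (4), a controller pays for its deviation from the centralized action at every step. Theorem 4 says that a GNN must pay only at the first step. Afterwards it can reproduce the centralized controller to any accuracy, even if all its filter orders are zero. Communication over the graph affects the optimal cost only through the first action.

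Taking that action to be zero gives a bound that does not depend on the graph, its size or the horizon.

**Corollary 5 (Price of decentralization and weight sharing).** Under the hypotheses of Theorem 4, if $\mathbb E\,x(0)x(0)^\top=I$ and $T<\infty$, then

$$\inf_{\Phi\in\mathsf{GNN}}J_T(\Phi)\le\operatorname{tr}(Q+A^\top P_1A)\le\big(1+\|A\|_2^2\big)J_T^\star.\tag{14}$$

*Proof.* See Appendix C. ∎

## 5 Examples

**Example 1: The benchmark of [1].** The states are scalar. The matrices $A$ and $B$ are diagonal in an orthonormal eigenbasis of the adjacency matrix $S$, with rescaled independent Gaussian eigenvalues. Let $\mathfrak A$ consist of all matrices that are diagonal in this basis. Then $B$ is almost surely separating, so Theorem 4 applies.

If the graph is connected, $B$ has no zero entry. Indeed, $B_{ij}=0$ and (12) would give $(S^k)_{ij}=0$ for every $k$. Also, $B$ is almost surely invertible. Thus Theorem 2 applies with $\tau=1$.

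Take $K$-hop measurements and $x(0)\sim\mathcal N(0,I)$. The columns of $\Theta_0$ in (8) can be optimized separately. Let $H_{[j]}$ be the principal submatrix of $H$ on the $K$-hop neighborhood of $j$. Let $p_j$ be the restriction of column $j$ of $B^\top PA$ to that neighborhood. Using $HF=-B^\top PA$ and (3), we obtain

$$\inf_{\Phi\text{ distributed}}J_\infty(\Phi)=\operatorname{tr}(Q+A^\top PA)-\sum_{j=1}^Np_j^\top H_{[j]}^{-1}p_j.\tag{15}$$

This closed form is the tight benchmark for nonlinear $K$-hop controllers on these systems.

**Example 2: Comparison with linear controllers.** The gain from nonlinearity can be arbitrarily large, even against linear gains that are not graph filters.

**Proposition 6 (Unbounded gain from nonlinearity).** For every $K\ge0$ and finite $T$, there is a scalar homogeneous network on a cycle with the following properties. The matrices $A,B$ are polynomials in $S$, $\|A\|_2<1$, $Q=R=I$, and $x(0)\sim\mathcal N(0,I)$. Some GNN $\Phi$ with filter order zero satisfies

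$$J_T(G)\ge\tfrac T3\,J_T(\Phi)$$

for every static linear $K$-hop controller $u=Gx$.

*Proof.* See Appendix C. ∎

## 6 Conclusion

For stabilizable covered networks with Gaussian initial states, the noise-free distributed linear-quadratic problem has an explicitly computable value, which stabilizing controllers approach. For homogeneous networks with a separating input matrix, the finite-horizon optimum of GNNs with biases is determined by a one-step regression problem.

These are statements about infima. The constructions use many digits of the state, and no bound on the GNN width is given. Nothing is claimed about what gradient training finds, or about infinite-horizon stability of the finite GNNs in Theorem 4. The optimal costs under persistent noise, under a bound on the Lipschitz constant, and without the covering condition are not determined here.

## Appendix A. Auxiliary Results

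Lemma 7 realizes the solution of (8) by a stable linear law with memory. Lemmas 8 and 9 send messages through the plant, with and without node identities. Lemma 10 passes from Borel maps to neural networks. Throughout, $\langle s\rangle$ is the distance from $s$ to the nearest integer.

**Lemma 7 (Linear law with finite memory).** For a stabilizable covered network there are an integer $D\ge1$ and a time-invariant linear law that computes $u_i(t)$ from

$$y_i(t)\quad\text{and}\quad\big(y_l(t-s),u_l(t-s)\big),\qquad 1\le s\le D,\ l\in\mathcal I_i(s).$$

With zero values at negative times, its cost is $J^\sharp$. Every trajectory of (1) that obeys the law for all large $t$ has $(x(t),u(t))\to0$.

*Proof.* Take a minimizer of (8) and extend it by $\Theta_t=F\Psi_t$ for $t\ge\tau$. By (4), the trajectory $(\Psi_tx(0),\Theta_tx(0))$ has cost $J^\sharp$. The row constraints hold for all $t$, since $\mathcal W_i(t)=\mathbb R^n$ for $t\ge\tau$.

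Definition 1 gives

$$y_i(t+1)=\sum_{j\in\mathcal I_i}\big(\hat A_{ij}y_j(t)+C_iB_ju_j(t)\big).\tag{16}$$

By induction, the rows of $C_i\Psi_t$ lie in $\mathcal W_i(t)$. Consequently

$$\mathcal W_i(s)\Psi_t\subseteq\mathcal W_i(s+t).\tag{17}$$

We use a Youla-type factorization [25]. Let $\zeta$ be the unit delay, $\Psi=\sum_t\Psi_t\zeta^t$ and $\Theta=\sum_t\Theta_t\zeta^t$. Then $(I-\zeta A)\Psi-\zeta B\Theta=I$, and $\Gamma=\Theta-F\Psi$ is a polynomial. The polynomials

$$V=I+\zeta\Gamma B,\qquad U=F+\Gamma(I-\zeta A)$$

satisfy $V\Theta=U\Psi$.

There is a matrix polynomial $Z$, invertible on $|\zeta|\le1$, with $ZV=I+O(\zeta^\tau)$. To see this, let $\Omega$ be the formal series $\log V$ truncated below degree $\tau$. The entire function $e^{-\Omega}$ is invertible everywhere and agrees with $V^{-1}$ modulo $\zeta^\tau$. A Taylor polynomial of sufficiently high degree has both required properties.

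Consider the law

$$u=ZUx+(I-ZV)u.\tag{18}$$

It uses only inputs that are at least $\tau$ steps old, all of which are permitted. Write $ZU=\sum_sG_s\zeta^s$. Since $ZU\Psi=\Theta+O(\zeta^\tau)$,

$$G_s=\Theta_s-\sum_{q<s}G_q\Psi_{s-q}\qquad(s<\tau).$$

By (17) and induction, the rows of $G_s$ belonging to node $i$ lie in $\mathcal W_i(s)$. For $s\ge\tau$ this is automatic. Thus (18) has the stated form. With zero past, its unique trajectory is $(\Psi x(0),\Theta x(0))$.

Finally, along any trajectory of (1), the signal $(I-\zeta A)x-\zeta Bu$ vanishes for $t\ge1$. Hence $Vu-Ux=u-Fx$ at large times, and (18) becomes $Z(\zeta)(u-Fx)=0$. This recursion is stable, so $u-Fx\to0$. Stability of $A+BF$ completes the proof. ∎

For the next lemma, fix real numbers $\beta_{ij}\ne0$ for $j\in\mathcal I_i$. Let $\beta_-$ and $\beta_+$ be their smallest and largest absolute values. Fix $W\ge2$ *channels* $\gamma=0,\dots,W-1$, each with a receiver $i(\gamma)$ and a sender $j(\gamma)\in\mathcal I_{i(\gamma)}$.

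Node $j$ holds a message $m_\gamma\ge0$ for each channel on which it sends. It also holds a real number $d_{ij}$ for each $i$ that hears it. Let $\mu_j$ be the largest absolute value among these data.

**Lemma 8 (Signaling without a common scale).** For every $\delta\in(0,1)$ there are Borel functions $e_j$ of the data of node $j$, Borel decoders $\mathsf D_\gamma:\mathbb R\to[0,\infty)$, and a constant $C_\delta$ such that:

1. $|e_j|\le\delta\mu_j/\beta_-$.
2. For all data and all $\nu\in\mathbb R$, with $i=i(\gamma)$,
$$\Big|\mathsf D_\gamma\Big(\sum_{j\in\mathcal I_i}(d_{ij}+\beta_{ij}e_j)+\nu\Big)-m_\gamma\Big|\le\delta m_\gamma+C_\delta|\nu|.$$
3. $\mathsf D_\gamma(y)\le C_\delta|y|$ for all $y$, and $\mathbb E\,\mathsf D_\gamma(y)^2\le\delta^2\,\mathbb E y^2$ for every centered Gaussian $y$.

*Proof.* Put $\kappa=\beta_+/\beta_-$ and $q=N+2+W(2N+4)$. Let $\theta\le\min\{\delta,1/2\}$ be a small positive number, and put $\Lambda=\theta^{-W}$ and $\eta=3\kappa N\theta$. Note that $q>2N$ and $1/(\delta\theta)\le\Lambda$.

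*Symbols.* A *position* is an integer $p$. It has modulus $\theta^p$ and belongs to channel $p\bmod W$. A *value* is a number $v\in(1+\delta)^{\mathbb Z}$. Position $p$ *serves* $v$ if

$$\delta v\Lambda^{-q}<\theta^p\le\delta v.$$

Each value is served by exactly $q$ positions of each channel. Each position serves at most $M=O(\log(1/\theta))$ values. Assign distinct symbols $s_p(v)\in\{1,\dots,M\}/(M+1)$ to the values served by $p$. Take $\theta$ so small that $2\eta<1/(M+1)$.

*Encoder.* Let $v_\gamma$ be the largest value not exceeding $m_\gamma$, with $v_\gamma=0$ if $m_\gamma=0$. For a position $p$ of channel $\gamma$, define the target $s_{jp}=s_p(v_\gamma)$ if $j=j(\gamma)$, $v_\gamma>0$ and $p$ serves $v_\gamma$. Otherwise set $s_{jp}=0$.

Node $j$ starts from $e_j=0$ and visits the positions with $\theta^p\le\delta\mu_j$ in increasing order. Let $i$ be the receiver of the channel of the current position. If $i$ hears $j$, the node changes $e_j$ by at most $\theta^p/(2\beta_-)$ so that

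$$(d_{ij}+\beta_{ij}e_j)/\theta^p\equiv s_{jp}\pmod1.\tag{19}$$

Ties are broken by a fixed rule. The changes are bounded by a geometric series, which proves part 1. Later changes disturb (19) by at most $\kappa\theta$.

If $\theta^p\ge\mu_j/\theta$, then $s_{jp}=0$ and $|d_{ij}+\beta_{ij}e_j|\le2\kappa\mu_j$. In this case (19) holds within $2\kappa\theta$, although the position is never visited.

Call $p$ *spoiled* if $\delta\mu_j<\theta^p<\mu_j/\theta$ for some $j$. Each node spoils at most one position per channel, because $1/(\delta\theta)\le\Lambda$. Let $y$ be the argument of the decoder in part 2. At every unspoiled position of channel $\gamma$ with $|\nu|\le\theta^{p+1}$, summing over the senders gives

$$\langle y/\theta^p-s_{j(\gamma)p}\rangle\le2\kappa N\theta+\theta\le\eta.\tag{20}$$

*Decoder.* A position $p$ serving $v$ *matches* if $\langle y/\theta^p-s_p(v)\rangle\le\eta$. Accept $v$ if at least $q-N$ of its $q$ positions in channel $\gamma$ match.

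Every symbol is farther than $2\eta$ from the integers, so a match implies $\theta^{p+1}<|y|$. If $v$ is accepted, one of its $N+1$ coarsest positions matches. That position has $\theta^p>\delta v\Lambda^{-N-1}$, so

$$v\le\Lambda^{N+2}|y|.\tag{21}$$

Let $\mathsf D_\gamma(y)$ be the largest accepted value, or zero if there is none. By (21) this is well defined and linearly bounded.

*Accuracy.* Consider a value $v\ge\Lambda^{q+1}|\nu|$. All positions serving it satisfy $|\nu|\le\theta^{p+1}$. If $v=v_\gamma$, then (20) shows that it is accepted. Conversely, if $v$ is accepted, some unspoiled position matches, because $q-N>N$. By (20) and the spacing of the symbols, $v=v_\gamma$.

It follows that $|\mathsf D_\gamma(y)-v_\gamma|\le\Lambda^{q+1}|\nu|$. Since $|v_\gamma-m_\gamma|\le\delta m_\gamma$, part 2 holds.

*False readings.* Let $y$ be uniform on $[-Y,Y]$. Fix $v$ and $q-N$ of its positions. If they can all match, then all but the coarsest have modulus below $Y$.

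In an interval of length $\ell\ge\theta^p$, the points that match at $p$ are covered by at most $3\ell/\theta^p$ intervals of length $2\eta\theta^p$. This length exceeds every later modulus. Iterating, the chosen positions all match with probability at most $(6\eta)^{q-N-1}$. Together with (21), this gives

$$\mathbb E\,\mathsf D_\gamma(y)^2\le2^q(6\eta)^{q-N-1}\sum_{v\le\Lambda^{N+2}Y}v^2\le C'\theta^{\,q-N-1-W(2N+4)}Y^2=3C'\theta\,\mathbb Ey^2,$$

where $C'$ depends on neither $\theta$ nor $Y$. Choose $\theta$ with $3C'\theta\le\delta^2$. A centered Gaussian is a mixture of centered uniform distributions, so part 3 follows. ∎

**Lemma 9 (Signaling without identities).** Let $a,b\in\mathfrak A$ with $b$ separating. Let $f_1,f_2$ be linear functionals on $\mathbb R^d$, let $M\in\mathfrak A\otimes\mathbb R^{d'\times d}$ have blocks $M_{kj}$, and let $\varepsilon>0$. There are a random sequence $\lambda$ and maps

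$$\mathsf E:\mathbb R^d\to[-\varepsilon,\varepsilon],\qquad\mathsf D:\mathbb R\to\mathbb R^{d'}\cup\{\varnothing\},$$

jointly Borel in $\lambda$ and their argument, with the following properties.

1. For every fixed $k$ and $\xi_1,\dots,\xi_N\in\mathbb R^d$, almost surely
$$\mathsf D\Big(\sum_j\big[a_{kj}f_1(\xi_j)+b_{kj}\big(f_2(\xi_j)+\mathsf E(\xi_j)\big)\big]\Big)=\sum_jM_{kj}\xi_j.$$
2. For every fixed $y\in\mathbb R$, almost surely $\mathsf D(y)=\varnothing$.

*Proof.* Choose Borel maps $\pi_\ell:\mathbb R^d\to\mathbb R^d$ with finite ranges such that $\pi_\ell(\xi)\to\xi$ for every $\xi$. A *hypothesis of level $\ell$* is a tuple $h=(k;c_1,\dots,c_N)$ consisting of a node and $N$ points in the range of $\pi_\ell$. For $c$ in that range, put

$$\alpha_h(c)=\sum_{j:c_j=c}a_{kj},\qquad\beta_h(c)=\sum_{j:c_j=c}b_{kj},\qquad m_h=\sum_jM_{kj}c_j.$$

Condition (12) has three consequences.

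- If $\beta_h(c)=0$, then $\alpha_h(c)=0$. This follows by comparison with the empty sum.
- $\beta_h(c_k)\ne0$, because the corresponding sum for $I\in\mathfrak A$ equals one.
- Among hypotheses of the same level, the function $\beta_h$ determines $m_h$.

Let $\omega>0$ be the smallest gap between distinct sums of the form $\sum_{j\in\mathcal J}b_{kj}$, including the empty sum. Number the hypotheses $h=1,2,\dots$ by increasing level. Let the variables $\lambda_{h,c}$ be independent and uniform on $[0,1]$.

*Encoder.* Given $\xi$, start from $e^0=0$. At step $h$, of level $\ell$, let $c=\pi_\ell(\xi)$. Let $s$ be the least nonnegative number such that

$$\alpha_h(c)f_1(\xi)+\beta_h(c)\big(f_2(\xi)+e^{h-1}+\varepsilon_hs\big)\in\varepsilon_h\mathbb Z.\tag{22}$$

It exists and is at most $1/\omega$. If $\beta_h(c)=0$, the left side is zero and $s=0$. Set

$$e^h=e^{h-1}+\varepsilon_h(s+\lambda_{h,c}),\qquad\mathsf E(\xi)=\lim_he^h.$$

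Let $y$ be the argument of the decoder in part 1, and let $y^h$ be the same expression with $e^h$ in place of $\mathsf E$. The increment at step $h$ is at most $\varepsilon_h(1+1/\omega)$. We can therefore fix deterministic numbers $\varepsilon_h>0$, decreasing so fast that

$$|\mathsf E|\le\varepsilon,\qquad|y-y^h|\le2^{-h}\varepsilon_h$$

for all data and all $\lambda$.

*Decoder.* Hypothesis $h$ *passes* if

$$\Big\langle y/\varepsilon_h-\sum_c\beta_h(c)\lambda_{h,c}\Big\rangle\le2^{-h}.$$

If infinitely many hypotheses pass and $m_h$ converges along them, let $\mathsf D(y)$ be the limit. Otherwise let $\mathsf D(y)=\varnothing$.

*True hypotheses.* Fix $k$ and $\xi_1,\dots,\xi_N$, and let $h_\ell=(k;\pi_\ell(\xi_1),\dots,\pi_\ell(\xi_N))$. For large $\ell$, two nodes have the same image under $\pi_\ell$ only if they have the same $\xi$. They then perform identical encoding steps. Summing (22) over the distinct images gives

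$$y^{h}/\varepsilon_{h}\equiv\sum_c\beta_{h}(c)\lambda_{h,c}\pmod 1\qquad\text{for }h=h_\ell.$$

Thus $h_\ell$ passes for all large $\ell$.

*False hypotheses.* Let $h$ have level $\ell$ and satisfy $\beta_h\ne\beta_{h_\ell}$. Then

$$y^h/\varepsilon_h-\sum_c\beta_h(c)\lambda_{h,c}=Z+\sum_c\big(\beta_{h_\ell}(c)-\beta_h(c)\big)\lambda_{h,c},$$

where $Z$ depends only on the random variables of earlier steps. Some coefficient on the right has absolute value at least $\omega$. If $h$ passes, this expression is within $2^{1-h}$ of an integer. Conditioning on all the other variables bounds the probability by $2^{2-h}(1+1/\omega)$.

By the Borel–Cantelli lemma, almost surely only finitely many such hypotheses pass. Every other passing hypothesis has $m_h=\sum_jM_{kj}\pi_\ell(\xi_j)$, which converges to the required sum. This proves part 1.

For fixed $y$, the same probability estimate applies to every $h$, because $\beta_h\neq0$. Almost surely only finitely many hypotheses pass, which proves part 2. ∎

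The last lemma uses van Nuland's approximation theorem [24]. For $\sigma\in\{\tanh,\mathrm{ReLU}\}$, it states that every continuous function on $\mathbb R^d$ that vanishes at infinity is a uniform limit, on all of $\mathbb R^d$, of networks with one hidden layer and biases.

**Lemma 10 (Approximation in closed loop).** Let $T<\infty$, let each $z_i:\mathbb R^n\to\mathbb R^d$ be continuous, and let $\chi$ be Borel. Suppose that the controller $u_i=\chi(z_i(x))$ has finite cost $J$. For every $\varepsilon>0$, some network with one hidden layer, used in place of $\chi$, has cost at most $J+\varepsilon$.

*Proof.* Any trajectory whose input coordinates are bounded by $M$ costs at most $C(|x(0)|^2+M^2)$, with $C$ independent of $M$.

Clip the coordinates of $\chi$ at $\pm M$. The trajectory changes only on the event $E_M$ that an original input coordinate exceeds $M$ in absolute value. The original inputs are square integrable, so $\mathbb E[(|x(0)|^2+M^2)\mathbf 1_{E_M}]\to0$. We may therefore assume that $\chi$ is bounded.

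Apply Lusin's theorem to the sum of the laws of $z_i(x(t))$ over all $i$ and $t<T$. It gives a continuous, compactly supported map with the same bound that equals $\chi$ outside a set of arbitrarily small measure. The two trajectories coincide outside an event of arbitrarily small probability. Hence the cost increases by an arbitrarily small amount.

Finally, approximate this continuous map uniformly by networks. The trajectories converge for every initial state, and the costs converge by dominated convergence. ∎

## Appendix B. Proof of the Optimal Distributed Cost

*Proof of Proposition 1.* In (a), $\mathcal I_i=\mathcal D$. Condition 1 is immediate, and condition 3 follows from condition 2.

In (b), node $i$ hears every actuated node within distance $K$. Along a path between two actuated nodes, replace each node by a nearest actuated node. Consecutive replacements are within distance $2r+1\le K$, which proves condition 1. Condition 2 holds because $K\ge r$.

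For condition 3, $C_iAx$ depends only on states within distance $K+1$ of $i$. Those within distance $K$ are measured by $i$. Let $l$ be at distance $K+1$. On a shortest path from $i$ to $l$, take the node at distance $r+1$ from $i$, and choose an actuated node $j$ within distance $r$ of it. Then $d(i,j)\le2r+1\le K$ and $d(j,l)\le r+(K-r)=K$. So $i$ hears $j$, and $j$ measures $x_l$.

In (c), $i$ hears $j$ exactly when $(S^k)_{ij}\ne0$ for some $0\le k\le K$. Condition 1 follows, and condition 2 holds because each node measures its own state. Row $i$ of $S^ka$ is a combination of the rows $j$ of $a$ with $(S^k)_{ij}\ne0$. Row $j$ of $a$ is a combination of the rows $j$ of $I,S,\dots,S^K$. Tensoring with $\bar A$ gives condition 3. ∎

*Proof of Theorem 2.* **Lower bound.** Consider a controller of finite cost, possibly with memory and a clock. By (16) and induction, $y_i(t)$ and $u_i(t)$ are functions of the Gaussian vector

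$$Y=(y_l(0))_{l\in\mathcal I_i(t)}.$$

As in static team theory [4], project each coordinate of every signal orthogonally in $L^2$ onto the linear functions of $x(0)$. A linear function of $x(0)$ that is uncorrelated with $Y$ is independent of $Y$ and has mean zero. The projection of $u_i(t)$ is therefore a linear function of $Y$.

Thus $u(t)$ projects to $\Theta_tx(0)$, with $\Theta_t$ feasible in (8). Since (1) is linear, $x(t)$ projects to $\Psi_tx(0)$. Projection does not increase second moments, so

$$J_\infty^\star+\sum_{t<\tau}\mathbb E|u(t)-Fx(t)|_H^2\ge J^\sharp.\tag{23}$$

By (4), the cost is at least $J^\sharp$.

**An auxiliary linear system.** Give node $i$ a register $r_i^{s,l}$ for each $1\le s\le D$ and $l\in\mathcal I_i(s)$. Let $v_i$ be the input computed by Lemma 7 from $y_i$, with these registers in place of the past data. Put $r_i^{0,i}=(y_i,v_i)$.

For each register, choose $j\in\mathcal I_i$ with $l\in\mathcal I_j(s-1)$, and update it by

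$$r_i^{s,l}(t+1)=r_j^{s-1,l}(t).\tag{24}$$

With $u=v$, the vector $z=(x,r)$ obeys a linear equation $z(t+1)=Mz(t)$. After $D$ steps the registers contain the true past data, whatever their initial contents. By Lemma 7, all trajectories converge to zero, so $M$ is stable. The trajectory $\bar z(t)=M^t(x(0),0)$ has cost $J^\sharp$.

**The memoryless controller.** Choose vectors $c_i,g_j$ such that

$$\beta_{ij}=c_i^\top C_iB_jg_j\ne0\qquad\text{for all }j\in\mathcal I_i.$$

They exist because finitely many nonzero polynomials can be made nonzero simultaneously. For each scalar equation in (24), introduce two channels from $j$ to $i$. They carry the positive and negative parts of the right side. Apply Lemma 8 with a parameter $\delta$.

Given only its current measurement $y_j$, node $j$ does the following.

1. It defines its registers by applying its decoders to $c_j^\top y_j$ and subtracting negative parts from positive parts.
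2. It computes $v_j$ and its outgoing messages in (24).
3. It computes $d_{ij}=c_i^\top(\hat A_{ij}y_j+C_iB_jv_j)$ for every $i$ that hears it.
4. It applies $u_j=v_j+g_je_j$.

This is a time-invariant Borel function of $y_j$. By (16), with the disturbance included,

$$c_i^\top y_i(t+1)=\sum_{j\in\mathcal I_i}(d_{ij}+\beta_{ij}e_j)+c_i^\top C_iw(t).$$

This is the decoder argument in Lemma 8.

**Stability.** From now on, $r(t)$ denotes the registers decoded from $x(t)$. Constants written $C$ are independent of $\delta$, and those written $C_\delta$ may depend on it.

The numbers $d_{ij}$ and the signed messages are fixed linear functions of $z=(x,r)$, so $\mu_j\le C|z|$. Parts 1 and 2 of Lemma 8 give

$$|z(t+1)-Mz(t)|\le C\delta|z(t)|+C_\delta|w(t)|,\qquad|u(t)-v(t)|\le C\delta|z(t)|.\tag{25}$$

Part 3 gives

$$|r(0)|\le C_\delta|x(0)|,\qquad\mathbb E|r(0)|^2\le C\delta^2.\tag{26}$$

Choose a norm $|\cdot|_*$ in which $M$ is a strict contraction. There is a fixed $\rho<1$ such that, for all small $\delta$,

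$$|z(t+1)|_*\le\rho|z(t)|_*+C_\delta|w(t)|.\tag{27}$$

Together with the first inequality in (26), this proves (10).

**Cost.** Write $\|z\|^2=\mathbb E\sum_t|z(t)|^2$. By (27) and the second inequality in (26), $\|z\|\le C+C_\delta\|w\|$. Stability of $M$, together with (25) and (26), then gives

$$\|z-\bar z\|+\|u-v\|\le C\delta+C_\delta\|w\|.$$

The input $v$ is a fixed linear function of $z$, and the square root of the cost is a norm of $(x,u)$. Hence

$$J_\infty^{1/2}\le(J^\sharp)^{1/2}+C\delta+C_\delta\|w\|.$$

Taking $\delta$ small proves (11). With $w=0$, this matches the lower bound and proves (9). ∎

*Proof of Corollary 3.* Take $\Phi$ with $J_\infty(\Phi)\le J^\sharp+\varepsilon$. Apply Lemma 10 with $z_i=(y_i,i)$ and $\chi(y,i)=\Phi_i(y)$. This shows that the infimum of $J_T$ is at most $J^\sharp$ for every finite $T$.

Conversely, every GNN in the class is a distributed controller. For $T>\tau$, its cost from time $\tau$ onward is at least $\mathbb E|x(\tau)|^2_{P_\tau}$. As $T\to\infty$, the matrix $P_\tau$ in (3) tends to $P\succ0$. Thus, uniformly over controllers,

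$$J_T\ge(1-o(1))\,\mathbb E\Big[\sum_{t<\tau}\big(|x(t)|_Q^2+|u(t)|_R^2\big)+|x(\tau)|_P^2\Big].$$

Completing squares identifies the expectation with the left side of (23), which is at least $J^\sharp$. ∎

## Appendix C. Proof of the Optimal GNN Cost

*Proof of Theorem 4.* Keeping only the first term of the sum in (4) gives $J_T(\Phi)\ge J_T^\star+\mathcal E_T(\Phi)$. For the reverse inequality, fix a controller $\Phi^0$ in the relevant class with finite imitation error, and fix $\varepsilon>0$.

**A reference process.** Matrices in $\mathfrak A$ tensored with node-level matrices are closed under sums, products, transposes, inverses and limits, whenever these are defined. By (3) and (5), every $F_t$ has this form. For finite $T$, put $F_t=0$ when $t\ge T$. With $\xi_j=(x_j,v_j)$, we can write

$$\big[F_{t+1}(Ax+Bv)\big]_k=\sum_jM^t_{kj}\xi_j,$$

where $M^t$ is of the type required in Lemma 9.

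Choose $c,g$ with $c^\top\bar Bg=1$. Put $f_1(x_j,v_j)=c^\top\bar Ax_j$ and $f_2(x_j,v_j)=c^\top\bar Bv_j$. For each $t\ge0$, apply Lemma 9 to $M^t$ with amplitude $\varepsilon2^{-t}$, obtaining $\mathsf E_t$ and $\mathsf D_t$. Take the random sequences $\lambda^t$ independent of each other and of $x(0)$.

Drive (1) by

$$\begin{aligned}v(0)&=\Phi^0(x(0)),\\ u_j(t)&=v_j(t)+g\,\mathsf E_t\big(x_j(t),v_j(t)\big),\\ v(t+1)&=F_{t+1}\big(Ax(t)+Bv(t)\big).\end{aligned}\tag{28}$$

For $t\ge1$,

$$u(t)-F_tx(t)=\big(u(t)-v(t)\big)-F_tB\big(u(t-1)-v(t-1)\big),$$

which has norm at most $C\varepsilon2^{-t}$. By (4), for every realization of the sequences $\lambda^t$, the cost of (28) is at most

$$J_T^\star+\big(\mathcal E_T(\Phi^0)^{1/2}+C\varepsilon\big)^2+C\varepsilon^2.\tag{29}$$

**Realization by one shared map.** The number $c^\top x_k(t+1)$ is exactly the decoder argument in part 1 of Lemma 9. Also, $(x(t),v(t))$ is independent of $\lambda^s$ for $s\ge t$. Therefore, almost surely and for all $k,t$,

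$$\mathsf D_t\big(c^\top x_k(t+1)\big)=v_k(t+1),\qquad\mathsf D_s\big(c^\top x_k(t)\big)=\varnothing\quad(s\ge t).\tag{30}$$

By Fubini's theorem, we can fix the sequences $\lambda^t$ so that (30) holds for almost every $x(0)$.

Define a Borel map $\psi$ of a node state $\xi$ and a default input $v^0$ as follows. If there is a largest $s$ with $\mathsf D_s(c^\top\xi)\ne\varnothing$, put $t=s+1$ and $v=\mathsf D_s(c^\top\xi)$. Otherwise put $t=0$ and $v=v^0$. In both cases set

$$\psi(\xi,v^0)=v+g\,\mathsf E_t(\xi,v).$$

By (30), along the reference process this rule recovers both the time and the input $v_k(t)$. The memoryless, time-invariant controller

$$u_i=\psi\big(x_i,[\Phi^0(x)]_i\big)\tag{31}$$

therefore reproduces (28) almost surely.

**Realization by a GNN.** Widen the first $L-1$ layers of $\Phi^0$ so that each node also carries an encoding of its own state. This uses only taps of order zero and the map $s\mapsto(\sigma(s),\sigma(-s))$, which has a Borel left inverse for both activations.

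Then $x_i$ and $[\Phi^0(x)]_i$ are Borel functions of $z_i$, and these functions are the same at every node. Thus (31) has the form $u_i=\chi(z_i)$ and belongs to $\mathsf{GNN}^+$. For finite $T$, Lemma 10 replaces it by a member of $\mathsf{GNN}$ at an arbitrarily small additional cost.

Let $\varepsilon\to0$ in (29) and take the infimum over $\Phi^0$. This proves both statements. ∎

*Proof of Corollary 5.* The zero controller is a GNN, and its imitation error is $\operatorname{tr}(F_0^\top H_0F_0)$. Equations (13) and (3) give the first inequality. The second follows from $Q\preceq P_0$, $P_1\preceq P_0$ and $J_T^\star=\operatorname{tr}P_0$. ∎

*Proof of Proposition 6.* Take the cycle with $N=2K+4$ nodes and adjacency matrix $S$. The polynomials in $S$ form the algebra $\mathfrak A$ of symmetric circulant matrices. It contains the permutation $\Pi$ that exchanges opposite nodes.

First let $A=I$ and $B=\Pi$. Every $K$-hop gain $G$ has $\operatorname{tr}(\Pi G)=0$. The eigenvalues $\lambda_l$ of $I+\Pi G$ therefore have mean one. The inequalities of Schur and Jensen give

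$$\|(I+\Pi G)^t\|_{\rm F}^2\ge\sum_l|\lambda_l|^{2t}\ge N\qquad(t\ge1).$$

The term at $t=0$ also equals $N$, so $J_T(G)\ge NT$.

On the other hand, (3) gives $P_t=p_tI$ with $p_T=0$ and $p_t=1+p_{t+1}/(1+p_{t+1})<2$. Thus $\operatorname{tr}(Q+A^\top P_1A)<3N$, and

$$\min_GJ_T(G)>\tfrac T3\operatorname{tr}(Q+A^\top P_1A).\tag{32}$$

Both sides of (32) are continuous in $(A,B)$. For the left side, this follows because $J_T(G)\ge\|G\|_{\rm F}^2$ locally confines the minimizers to a compact set.

Hence (32) persists for $A=\alpha I$, with $\alpha<1$ close to one, and for a separating $B\in\mathfrak A$ close to $\Pi$. Corollary 5, with $L=1$ and $K_1=0$, supplies the required GNN. ∎
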